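\documentclass{amsart}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{The limits of Lipschitz Lyapunov certificates for robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majumdar, Render and Tabuada certify the robustness of a metric automaton by
comparing the Lipschitz constant of a control Lyapunov function with its rate
of decrease. We determine how much this method can lose for $L$-Lipschitz
dynamics on an $n$-dimensional normed space, with additive disturbances and
the origin as target. Suppose that one memoryless strategy eventually keeps
the state within $\sigma\gamma$ of the origin, for every disturbance bound
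$\gamma$. For the maximum norm and $n\ge2$, the best gain that can be
certified is, in the worst case,
$\Theta(\sigma)\max\{1,\Theta(\theta\sigma)\}^n$, where
$\theta=\min\{L-1,1\}$ and the implied constants are absolute. Dependence on
the dimension begins at an exact threshold. If $(L-1)(\sigma-2)<1$, there is
a certificate whose constant does not depend on $n$. Otherwise there are
systems for which the best certified gain is at least $2^n$. The upper bounds
hold for every norm.
\end{abstract}

\maketitle

\section{Introduction}

A controller degrades gracefully if disturbances of size $\gamma$ make it miss
its target by at most $\sigma\gamma$, for a moderate gain $\sigma$. A designer
would like to establish this property by looking at the undisturbed system
alone. Majumdar, Render and Tabuada \cite{MRT} give a way to do so for automata
whose states form a metric space. One finds a $K$-Lipschitz function which,
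at distance $r$ from the target, can be made to drop by $f(r)$ in one nominal
step. A disturbance undoes at most $K\gamma$ of this progress, and so the
system approaches the target to within $f^{-1}(K\gamma)$
\cite[Theorem~3.2]{MRT}. The Lyapunov bounds of that paper for B\"uchi and
parity objectives rest on the same estimate.

In this paper we ask how far the estimate can be improved by choosing the
Lyapunov function and the rate $f$ as well as possible. We work with the
control systems of \cite[Example~2.2]{MRT}, taking the disturbances to be
additive. The states form an $n$-dimensional normed space, each input acts by
an $L$-Lipschitz map, and the target is the origin. We assume that the system
is in fact robust: for every $\gamma$, one and the same memoryless strategy
eventually keeps it within $\sigma\gamma$ of the origin. We answer the
question in two steps.

First, we decide when the method is complete up to a loss that does not depend
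on the dimension. For the maximum norm this happens precisely when
\[
 (L-1)(\sigma-2)<1 .
\]
The condition is sufficient for every norm, and for nonexpansive dynamics a
gain of $160\sigma$ can always be certified. As soon as the condition fails,
the best certified gain may be $2^n$ or more. The Euclidean norm has the same
threshold, except that we leave the case of equality open.

Second, we find the size of the loss for all values of the parameters. Put
$\theta=\min\{L-1,1\}$. For the maximum norm and $n\geq 2$, the worst case of
the best certified gain lies between
\[
 \frac{\sigma}{510}\max\Big\{1,\frac{\theta\sigma}{102}\Big\}^n
 \qquad\text{and}\qquad
 2000\,\sigma\max\{1,400\,\theta\sigma\}^n .
\]
Thus for fixed $n\ge 2$ its order is $\sigma$ when $L=1$, and $\sigma^{n+1}$ for
each fixed $L>1$. Our lower bounds use systems with a single input, and apply
even if the Lyapunov function and a nonlinear rate are tailored to $\gamma$.
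Our upper bounds produce one function, with a linear rate, for all $\gamma$.
They hold for every norm and allow the given strategy to be discontinuous.

\smallskip
\noindent\textbf{Related work.}
Theorem~3.1 of \cite{MRT} is a converse for the nominal behaviour of finite
automata. It does not relate the constant $K$ to the true gain. Converse
theorems for input-to-state stability are due to Sontag and Wang \cite{SW}
and, in discrete time, to Jiang and Wang \cite{JW}. The closest quantitative
result that we know is Gr\"une's Lyapunov characterization of input-to-state
dynamical stability, which preserves the gain \cite{Gr}. In these results the
decrease condition ranges over the disturbed transitions, and the gain is not
read off from a global Lipschitz constant. Guiver and Logemann \cite{GL}
characterize exponential input-to-state stability of differential equations
by Lyapunov functions and by a linear $L^2$ gain. Our hypothesis includes no
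rate of convergence. We are not aware of an earlier determination of either
the threshold or the rate of growth above.

The qualitative reason for a gap is known in topological dynamics. Bounding
each disturbance leads to Conley's chain recurrence \cite{Co}, whereas
bounding their sum leads to Easton's strong chain recurrence \cite{Ea}. Fathi
and Pageault \cite{FP} show that Lipschitz Lyapunov functions detect the
latter. Our results compare the corresponding gains.

Several of our tools are borrowed. We obtain Lyapunov functions from the
available storage of Willems \cite{Wi}, and we steer by a simulated copy of
the system, as in the control with a guide of Krasovski\u{\i} and Subbotin
\cite{KS}. Ranks at different scales are combined lexicographically, as in
progress measures \cite{Ju}. Long paths were embedded in Lipschitz maps by
Hirsch, Papadimitriou and Vavasis \cite{HPV} to prove query lower bounds for
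fixed points. We must exclude approximate cycles as well as approximate fixed
points, and we do so with an ordering of boxes suggested by discrete Morse
theory \cite{Fo}.

\section{Preliminaries}

Let $E=(\R^n,|\cdot|)$ be a normed space. We write $\ell_p^n$ when the norm is
the $p$-norm. An \emph{automaton} $A$ on $E$ consists of a nonempty set
$\Sigma$ of inputs and a map $g_a:E\to E$ for each $a\in\Sigma$. Under the
input $a_t$ and the disturbance $x_t\in E$ the state moves according to
\[
 q_{t+1}=g_{a_t}(q_t)+x_t .
\]
For $1\le L<\infty$ we call $A$ \emph{$L$-Lipschitz} if every $g_a$ is. The
value $L=\infty$ imposes no condition. If there is only one input we write $g$
for its map.

A \emph{strategy} chooses $a_t$ as a function of $q_0,\dots,q_t$. A
\emph{memoryless} strategy is a map $S:E\to\Sigma$, and its closed loop is
$G(q)=g_{S(q)}(q)$. A \emph{$\gamma$-trace} of $S$ is a finite or infinite
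sequence, starting anywhere, with $|q_{t+1}-G(q_t)|\le\gamma$ at each step. A
$0$-trace is called \emph{nominal}.

\begin{definition}\label{gain}
Let $\sigma\ge1$. A memoryless strategy \emph{has gain $\sigma$} if, for every
$\gamma>0$, every infinite $\gamma$-trace satisfies $|q_t|\le\sigma\gamma$ for
all sufficiently large $t$.
\end{definition}

This is the $\sigma$-robustness of \cite{MRT} for the objective
$\Diamond\Box\{0\}$, required for all disturbance bounds, except that nominal
traces need only converge to the target.

A \emph{certificate} is a triple $(R,f,K)$ as follows. The function
$R:E\to\R_0^+$ is $K$-Lipschitz, vanishes at $0$, and is bounded below by a
strictly increasing function of $|q|$ that vanishes at $0$. The rate
$f:\R_0^+\to\R_0^+$ is nondecreasing, with $f(0)=0$. Finally, each $q\ne0$ has
an input $a$ such that
\[
 R(g_a(q))-R(q)\le -f(|q|).
\]
Put $f^{-1}(s)=\sup\{r: f(r)\le s\}$. If such inputs are used, every infinite
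$\gamma$-trace enters each ball about $0$ of radius greater than
$f^{-1}(K\gamma)$. A certificate is \emph{linear} if $f(r)=r$.

\begin{definition}
The \emph{best certified gain} of $A$ is
\[
 \Lambda(A)=\sup_{\gamma>0}\ \inf_{(R,f,K)}\ \frac{f^{-1}(K\gamma)}{\gamma}.
\]
We write $\Lambda(E,L,\sigma)$ for the supremum of $\Lambda(A)$ over the
$L$-Lipschitz automata on $E$ that have a memoryless strategy of gain $\sigma$.
\end{definition}

A linear certificate with constant $K$ shows that $\Lambda(A)\le K$.

\begin{example}
Two simple systems explain the choice of setting. First, give a directed path
of $M$ edges the discrete metric, and let its last state be an absorbing
target. The dynamics is $1$-Lipschitz and has gain $1$, but a linear
certificate needs $K\ge M$. So no converse in terms of $L$ and $\sigma$ holds
on arbitrary metric spaces. Second, on $\R$ let $g(q)=2$ for $0<|q|<1$ and
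$g(q)=0$ otherwise. Every infinite $\gamma$-trace visits $[-3\gamma,3\gamma]$.
There is no certificate, since we would have $R(q)\ge R(2)>0$ for all small
$q\ne0$. So reaching the inflated target without staying there is not enough
in general.
\end{example}

All our lower bounds come from long nominal traces.

\begin{lemma}\label{orbit}
Let $A$ have one input, with $g(0)=0$. If the nominal trace from $q_0\neq0$ has
norm at least $r>0$ at $M\ge1$ different times, then $\Lambda(A)\ge Mr/|q_0|$.
\end{lemma}
\begin{proof}
Every certificate satisfies $Mf(r)\le R(q_0)\le K|q_0|$. Hence
$f^{-1}(K\gamma)\ge r$ for $\gamma=|q_0|/M$.
\end{proof}

For the upper bounds, say that $A$ has \emph{summed gain} $\beta$ if some
strategy, possibly with memory, guarantees
\begin{equation}\label{summed}
 \sum_{t\ge0}|q_t|\le\beta W,\qquad\text{where } W=|q_0|+\sum_{t\ge0}|x_t|,
\end{equation}
on every outcome with finitely many nonzero disturbances.

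\begin{lemma}\label{storage}
An automaton with summed gain $\beta$ has a linear certificate with $K=2\beta$.
\end{lemma}
\begin{proof}
Let $U(q)$ be the infimum over strategies of the supremum of
$\sum_t|q_t|-\beta\sum_t|x_t|$, taken over the outcomes from $q$ with finitely
many nonzero disturbances. Then $|q|\le U(q)\le\beta|q|$. The function
\[
 V(z)=\sup_{q\in E}\big(U(q)-\beta|q-z|\big)
\]
is $\beta$-Lipschitz and satisfies $U(z)\le V(z)\le\beta|z|$. If a strategy
begins at $q$ with the input $a$, the disturbance may select any next state,
so the supremum for this strategy is at least $|q|+V(g_a(q))$. Therefore
$V(q)\ge U(q)\ge|q|+\inf_aV(g_a(q))$. For $q\neq0$ some input thus decreases
$V$ by at least $|q|/2$. Take $R=2V$.
\end{proof}

We shall use Definition~\ref{gain} through the following consequences.

\begin{lemma}\label{cycles}
Let $S$ have gain $\sigma$, and let $\gamma>0$.
\begin{itemize}
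\item[(i)] We have $G(0)=0$, and a $\gamma$-trace with $|q_0|\le\gamma$
satisfies $|q_t|\le\sigma\gamma$ for all $t$.
\item[(ii)] On any $\gamma$-trace, if $s<t$ and $|q_s|>2\sigma\gamma$, then
$|q_s-q_t|>\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
A closed $\gamma$-trace can be repeated forever, so its states have norm at
most $\sigma\gamma$. Nominal traces converge to $0$, since they are
$\gamma'$-traces for every $\gamma'>0$. A finite $\gamma$-trace from $0$ can
therefore be continued nominally and then closed by a disturbance of norm at
most $\gamma$. This proves the bound in (i) when $q_0=0$. In particular
$|G(0)|\le\sigma\gamma$ for every $\gamma$, so $G(0)=0$. Any $\gamma$-trace
with $|q_0|\le\gamma$ may now be prefixed by $0$, which proves (i). If (ii)
failed, $q_s\dots q_{t-1}q_s$ would be a closed $2\gamma$-trace through a state
of norm greater than $2\sigma\gamma$.
\end{proof}

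Finally, let $A$ be $L$-Lipschitz with $L<\infty$, and fix $S$. The
\emph{pursuit} of a state $z_0$ by a \emph{guide} $p_0$ at speed $\gamma$ is
the following process. At time $t$ put $a_t=S(p_t)$ and
$z_{t+1}=g_{a_t}(z_t)$. Obtain $p_{t+1}$ by moving a distance $\gamma$ from
$G(p_t)$ straight towards $z_{t+1}$, stopping early if $z_{t+1}$ is reached.
The guide follows a $\gamma$-trace of $S$. The gap $\Delta_t=|z_t-p_t|$ obeys
$\Delta_{t+1}\le\max\{0,L\Delta_t-\gamma\}$, and so by induction
\begin{equation}\label{gap}
 \Delta_t\le L^t\max\Big\{0,\ \Delta_0-\gamma\sum_{i=1}^tL^{-i}\Big\}.
\end{equation}
If the disturbed system starts at $q_0=z_0$ and receives the same inputs, then
\begin{equation}\label{drift}
 |q_t-z_t|\le L^t\sum_{s<t}|x_s| .
\end{equation}

\section{Dimension-free certificates}

In this section we locate the point at which the dimension starts to matter.
A guide that starts near the origin cannot leave the ball of radius
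$\sigma\gamma$. If it can catch a state outside that ball, its inputs must
bring that state closer to the origin. The threshold is the point at which
expansion prevents this.

\begin{theorem}\label{threshold}
Let $1\le L<\infty$ and $\sigma\ge1$.
\begin{itemize}
\item[(i)] If $(L-1)(\sigma-2)<1$, then every $L$-Lipschitz automaton with a
memoryless strategy of gain $\sigma$ has a linear certificate whose constant
$K$ depends only on $L$ and $\sigma$. If $(L-1)\sigma\le1/8$, one may take
$K=160\sigma$.
\item[(ii)] If $(L-1)(\sigma-2)\ge1$, then
$\Lambda(\ell_\infty^n,L,\sigma)\ge2^n$ for every $n$.
\item[(iii)] If $(L-1)(\sigma-2)>1$, there is $c=c(L,\sigma)>0$ such that
$\Lambda(\ell_2^n,L,\sigma)\ge e^{cn}$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The sums $s_T=\sum_{i=0}^{T-1}L^{-i}$ increase to $1+1/(L-1)$, or to
infinity if $L=1$. By hypothesis we can choose $T\ge1$ with
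$\kappa=(\sigma-1)/s_T<1$. Divide time into blocks of $T$ steps.

Suppose that a block starts at a state $z_0$ of norm $r>0$. Use the inputs of
the pursuit of $z_0$ by $p_0=z_0/s_T$ at speed $\gamma=r/s_T$. Here
$\Delta_0=\gamma\sum_{i=1}^{T-1}L^{-i}$, so \eqref{gap} gives $\Delta_{T-1}=0$
and $\Delta_t\le r$ for $t<T$. By Lemma~\ref{cycles}(i) and $\sigma<2s_T$,
\[
 |z_t|\le\sigma\gamma+r\le3r\qquad(t<T).
\]
Moreover $z_T=G(p_{T-1})$, so every point within $\gamma$ of $z_T$ lies on a
$\gamma$-trace from $p_0$. Hence $|z_T|+\gamma\le\sigma\gamma$, that is,
$|z_T|\le\kappa r$. If $r=0$, use $S(0)$ throughout the block. The same bounds
on $|z_t|$ and $|z_T|$ then hold.

Let $r_k$ be the norm of the state at the start of block $k$, and let $W_k$ be
the sum of the norms of the disturbances in that block. By \eqref{drift},
$r_{k+1}\le\kappa r_k+L^TW_k$. Thus $\sum_kr_k\le L^TW/(1-\kappa)$, and
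\[
 \sum_t|q_t|\le T\sum_k(3r_k+L^TW_k)\le\frac{4TL^T}{1-\kappa}\,W .
\]
Lemma~\ref{storage} gives $K=8TL^T/(1-\kappa)$. If $(L-1)\sigma\le1/8$, take
$T=\lceil4\sigma\rceil\le5\sigma$. Then $L^T\le e^{5/8}<2$, so
$s_T\ge2\sigma$, $\kappa\le1/2$ and $K\le160\sigma$.

\smallskip
(ii) Put $\tau=1-1/L$. The hypothesis says that $\tau>0$ and
$\sigma\ge1+1/\tau$. List $\{-1,1\}^n$ as $v_1,\dots,v_M$, where $M=2^n$, put
$v_{M+1}=0$, and define
\[
 g(q)=\sum_{i=1}^M\max\{0,1-L|q-v_i|\}\,v_{i+1}.
\]
The $i$th term is $L$-Lipschitz and vanishes outside the open ball $O_i$ of
radius $1/L$ about $v_i$. These balls are disjoint. If $q\in O_i$ and
$q'\in O_j$ with $i\ne j$, then
\[
 |g(q)-g(q')|\le2-L(|q-v_i|+|q'-v_j|)\le2-L(2-|q-q'|)\le L|q-q'| .
\]
So $g$ is $L$-Lipschitz.

Consider a $\gamma$-trace. If $\gamma>\tau$, every state after the first has
norm at most $1+\gamma\le\sigma\gamma$. Let $\gamma\le\tau$. A nonnegative
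multiple of $v_{i+1}$ is at distance at least $1$ from each $v_j$ with
$j\le M$ and $j\neq i+1$, and $0$ is at distance $1$ from every such vertex.
Since $1-\gamma\ge1/L$, a step can end in $O_j$ only if $j>1$ and it starts in
$O_{j-1}$. The trace therefore leaves the balls for good, and after one more
step its norm stays at most $\gamma$. So the automaton has gain $\sigma$. Apply
Lemma~\ref{orbit} to the nominal trace $v_1v_2\dots v_M$.

\smallskip
(iii) Choose $\tau$ with $1/(\sigma-1)<\tau<1-1/L$, and then
$0<\varepsilon<\tau$ with
\[
 \frac{1+\varepsilon}{1-\tau}\le L,\qquad
 1+\frac{1+\varepsilon}{\tau-\varepsilon}\le\sigma .
\]
Let $k=\lceil2/\tau^2\rceil$. For some $c>0$ and all large $n$ there are
$M\ge e^{cn}$ unit vectors $v_1,\dots,v_M$ with
$|\langle v_i,v_j\rangle|\le\varepsilon/(2k)$ for $i\ne j$. Indeed, normalized
random sign vectors will do, by Hoeffding's inequality and a union bound. The
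Gram matrix of any $2k$ or fewer of them has operator norm at most
$1+\varepsilon$. Let $\Pi$ be the projection onto the unit ball, put
$v_{M+1}=0$, and define
\[
 g(q)=\sum_{i=1}^M\varphi(\langle\Pi q,v_i\rangle)\,v_{i+1},\qquad
 \varphi(s)=\frac{\max\{0,s-\tau\}}{1-\tau}.
\]
Call $i$ \emph{active} at $q$ if $\langle\Pi q,v_i\rangle>\tau$. Fewer than $k$
indices are active at any point, since $k\tau^2\ge2>1+\varepsilon$. For two
given points, apply the Gram bound to the $v_i$ and to the $v_{i+1}$, where $i$
ranges over the indices active at either point. This shows that $g$ is
$(1+\varepsilon)/(1-\tau)$-Lipschitz. As $\varphi(s)\le|s|$ on $[-1,1]$, it
also gives $|g|\le1+\varepsilon$.

If $\gamma>\tau-\varepsilon$, every state of a $\gamma$-trace after the first
has norm at most $1+\varepsilon+\gamma\le\sigma\gamma$. Let
$\gamma\le\tau-\varepsilon$. Unless $j>1$ and $j-1$ is active at $q$, we have
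$\langle g(q),v_j\rangle\le\varepsilon$, and $j$ is not active at the next
state. So eventually no index is active, and the norm stays at most $\gamma$.
The automaton has gain $\sigma$, and $g(v_i)=v_{i+1}$. Apply Lemma~\ref{orbit}.
\end{proof}

\begin{example}
The construction in (ii) also gives finite automata, as in the statement of
\cite[Theorem~3.2]{MRT}. Take $L=2$. The grid $Q=2^{-n}\Z^n\cap[-1,1]^n$ is
invariant under $g$. Start at $v_1$, and let a disturbance select any point of
$Q$ within $\gamma=2^{-n}$ of the nominal successor. The only strategy is
nominally winning and $1$-robust, and it remains $3$-robust for every other
value of $\gamma$. Yet every control Lyapunov function satisfies
$2^nf(1)\le K$, that is, $f(1)\le K\gamma$. The inflated target that it
certifies is the whole state set.
\end{example}

\section{The rate of growth}

We now determine the loss throughout the range of the parameters.

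\begin{theorem}\label{main}
Let $1\le L\le\infty$, $\sigma\ge1$ and $\theta=\min\{L-1,1\}$.
\begin{itemize}
\item[(i)] For $n\ge2$,
\[
 \Lambda(\ell_\infty^n,L,\sigma)\ge
 \frac{\sigma}{510}\max\Big\{1,\frac{\theta\sigma}{102}\Big\}^n .
\]
\item[(ii)] On any $n$-dimensional normed space, every $L$-Lipschitz automaton
with a memoryless strategy of gain $\sigma$ has a linear certificate with
\[
 K\le2000\,\sigma\max\{1,400\,\theta\sigma\}^n .
\]
\end{itemize}
\end{theorem}

The two parts are proved in the next two subsections.

\subsection{A robust system with a long nominal trace}

We build a map whose nominal trace starts next to the origin and counts down a
reflected Gray code before it returns.

\begin{proposition}\label{snake}
Let $n\ge2$, let $m$ be a positive odd integer, and let $0<h\le1/4$. There is a
$(1+4h)$-Lipschitz automaton $A$ on $\ell_\infty^n$, with one input and gain
$17m/h$, such that $\Lambda(A)\ge(m+1)^{n+1}/(20h)$.
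\end{proposition}

\begin{proof}
Let $Y=[-1,m]\times[0,m]^{n-1}$, and let $e_1,\dots,e_n$ be the standard basis.
A \emph{wall} is a hyperplane $\{y_i=w\}$ with $w\in\Z\pm1/4$. Its
\emph{downhill} side is the closed half-space in which $y_i$ may equal the
integer nearest to $w$. The complement is its \emph{uphill} side.

\smallskip\noindent\emph{The boxes.}
We partition $Y$ into boxes $B_0,\dots,B_M$, with faces on walls or on the
boundary of $Y$, and choose integer points $v_k\in B_k$ with the following
properties.
\begin{itemize}
\item[(a)] $B_k$ contains $C_k=Y\cap(v_k+[-\frac14,\frac14]^n)$. Also
$B_0=C_0$, $v_0=0$ and $v_M=-e_1$.
\item[(b)] If $k<l$, some wall has $B_k$ on its downhill side and $B_l$ on its
uphill side.
\item[(c)] For $k\ge1$ the vector $d_k=v_{k-1}-v_k$ is $\pm e_i$ for some $i$.
In this coordinate, which we call \emph{active}, $B_k$ has the same extent as
$Y\cap\{v_k+sd_k:-\frac14\le s<\frac34\}$.
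\end{itemize}
Put $I_l=(l-\frac34,l+\frac14]$. Write each integer $0\le k<(m+1)^n$ in base
$m+1$ as $k_n\dots k_1$, and put $k_{n+1}=0$. Let $\omega_i(s)=s$ if $k_{i+1}$
is even, and $\omega_i(s)=m-s$ if it is odd. Define
\[
 B_k=\{y\in Y: y_1\ge-\tfrac14,\ \omega_i(y_i)\in I_{k_i}\text{ for all }i\},
 \qquad v_k=(\omega_i(k_i))_{i=1}^n .
\]
These boxes partition $Y\cap\{y_1\ge-\frac14\}$, because a point determines
$k_n,\dots,k_1$ in turn. For (b), use the wall $\omega_i(y_i)=k_i+\frac14$,
where $i$ is the highest position in which $k$ and $l$ differ. For (c), let
$k_i$ be the lowest nonzero digit. Subtracting $1$ from $k$ lowers this digit
by one and changes each lower digit from $0$ to $m$. As $m$ is odd, it also
reverses $\omega_{i'}$ for every $i'<i$. Hence only coordinate $i$ of $v_k$
changes, and it changes by one. The last of these points is $me_n$.

For $k=(m+1)^n+l$ with $0\le l\le m$, put
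\[
 B_k=\{y\in Y:y_1<-\tfrac14,\ m-y_n\in I_l\},\qquad v_k=-e_1+(m-l)e_n .
\]
These boxes cover the rest of $Y$. They lie uphill of the wall $y_1=-\frac14$
and are separated from one another by the walls $m-y_n=l+\frac14$. So
(a)--(c) hold for the whole partition.

\smallskip\noindent\emph{The map.}
Let $u:\R\to\R$ have period $1$, with $u(s)=-s$ on $[-\frac14,\frac14]$ and
$u(s)=s-\frac12$ on $[\frac14,\frac34]$. Apply it to vectors coordinatewise.
It is $1$-Lipschitz, and on each wall it points downhill with magnitude
$\frac14$. Put $d_0=0$, and for $y\in B_k$ define
\[
 b(y)=\min\{\tfrac18,\operatorname{dist}(y,Y\setminus B_k)\},\qquad
 g(y)=y+h\big(u(y)+3b(y)d_k\big).
\]
If $y$ and $y'$ lie in different boxes, the segment between them shows that
$b(y)+b(y')\le|y-y'|$. So $y\mapsto b(y)d_k$ is $1$-Lipschitz on $Y$, and $g$
is $(1+4h)$-Lipschitz. Also $|g(y)-y|\le5h/8<1/4$.

The map $s\mapsto s+hu(s)$ is increasing and fixes the integers. By (c), $B_k$
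is at least $1/4$ from the boundary of $Y$ in the direction $d_k$. Hence
$g(Y)\subseteq Y$. Extend $g$ to $\R^n$ by $g(q)=g(\Pi q)$, where $\Pi$ is the
coordinatewise projection onto $Y$. The Lipschitz bound is unchanged.

\smallskip\noindent\emph{The gain.}
If $\gamma>h/16$, every state of a $\gamma$-trace after the first has norm at
most $m+\gamma\le(17m/h)\gamma$. Let $\gamma\le h/16$. The image of an infinite
$\gamma$-trace under $\Pi$ is a $\gamma$-trace in $Y$, and we study this image.

First, the index of its box never increases. Let $y\in B_k$ and $l>k$, and take
the wall given by (b). Up to reflection, its downhill side is $\{y_i\le w\}$.
With $s=w-y_i\ge0$ we have $u(y_i)\le-\frac14+s$ and $b(y)\le s$. Coordinate
$i$ of the next state is thus at most
\[
 w-s+h(-\tfrac14+4s)+\gamma<w ,
\]
and that state is not in $B_l$. So the trace eventually stays in one box $B_k$.

Suppose that $k\ge1$. Each inactive coordinate then evolves by
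$s\mapsto s+hu(s)$, up to an error of at most $h/16$. Consider a wall at $w$ in
such a coordinate, say with downhill side $s\le w$. On
$[w-\frac18,w+\frac18]$ we have $u\le-\frac18$, so there the coordinate falls
by at least $h/16$ per step. By monotonicity it never leaves
$(-\infty,w-\frac18]$ once it has entered. It is therefore at distance less
than $\frac18$ from $w$ only finitely often.

Hence from some time on, $b(y)<\frac18$ only if the active coordinate is within
$\frac18$ of a wall bounding $B_k$. By (c) the downhill direction of such a
wall is $d_k$, so the component of $u(y)$ along $d_k$ is then at least
$\frac18$. If instead $b(y)=\frac18$, the component of $u(y)+3b(y)d_k$ along
$d_k$ is at least $\frac38-\frac14=\frac18$. In both cases the trace advances
by at least $h/16$ along $d_k$. This cannot continue forever in a bounded box.

So $k=0$. On $B_0$ we have $g(y)=(1-h)y$, and the norms along the original
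trace have upper limit at most $\gamma/h+\gamma<(17m/h)\gamma$. This proves
the claim about the gain.

\smallskip\noindent\emph{The nominal trace.}
Start in $C_k$ with $k\ge1$. The trace leaves $B_k$, by the preceding argument.
Until it has done so, its inactive coordinates contract towards those of $v_k$.
The active coordinate cannot leave in the direction $-d_k$, since
$s\mapsto s+hu(s)$ is increasing, $u$ points along $d_k$ at the rear wall, and
$g(Y)\subseteq Y$. It therefore leaves in the direction $d_k$, and as steps are
shorter than $1/4$, the trace arrives in $C_{k-1}$. The sets $C_k$ and
$C_{k-1}$ are $1/2$ apart, so at least $4/(5h)$ of its states lie in $B_k$.

The nominal trace from the unit vector $v_M$ thus passes through every box in
this way. There are $(m+1)^n/2$ indices $k<(m+1)^n$ with $k_n\ge(m+1)/2$. In
their boxes $y_n>(m+1)/2-3/4\ge(m+1)/8$. Lemma~\ref{orbit} gives
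\[
 \Lambda(A)\ge\frac{(m+1)^n}{2}\cdot\frac{4}{5h}\cdot\frac{m+1}{8}
 =\frac{(m+1)^{n+1}}{20h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
The map $g(q)=\max\{0,1-2/\sigma\}\,q$ is $1$-Lipschitz and has gain $\sigma$.
Its nominal trace from a unit vector has norm at least $1/2$ at all times
$t\le\sigma/4$. So $\Lambda(\ell_\infty^n,L,\sigma)\ge\sigma/8$, which suffices
when $\theta\sigma<68$.

Otherwise let $h=\theta/4$, and let $m$ be the largest odd integer not
exceeding $\theta\sigma/68$. Then $1+4h\le L$, $17m/h\le\sigma$ and
$m+1\ge\frac23(m+2)>\theta\sigma/102$. Proposition~\ref{snake} gives the lower
bound $(\theta\sigma/102)^{n+1}/(5\theta)$, as required.
\end{proof}

\subsection{The converse theorem}

Fix a memoryless strategy $S$ of gain $\sigma$. The \emph{shells}
\[
 H_j=\{q:2\sigma2^j<|q|\le4\sigma2^j\},\qquad j\in\Z,
\]
partition $E\setminus\{0\}$. By the usual volume argument, a subset of a ball
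of radius $r$ can be partitioned into at most $(1+4r/\delta)^n$ nonempty
\emph{cells} of diameter at most $\delta$. We begin with a bound that needs no
regularity.

\begin{proposition}\label{rough}
The automaton has summed gain $8\sigma(17\sigma)^n$.
\end{proposition}
\begin{proof}
Partition each $H_j$ into at most $N=(17\sigma)^n$ cells of diameter at most
$2^j$. Follow $S$, and prefix the outcome by $q_{-1}=0$ and the disturbance
$x_{-1}=q_0$. Fix $j$, and cut the outcome at every disturbance of norm greater
than $2^j$. The pieces are $2^j$-traces. By Lemma~\ref{cycles}, the first piece
avoids $H_j$, and each other piece visits each cell of $H_j$ at most once. Hence
\[
 \sum_t|q_t|\le\sum_j4\sigma2^jN\cdot\#\{t\ge-1:|x_t|>2^j\}\le8\sigma NW.
 \qedhere
\]
\end{proof}

When $L$ is close to $1$, pursuit lets us use cells that are larger by a factor
of order $1/\theta$. On entering a cell, we replace the guide by the most
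advanced point of that cell. The difficulty is to measure advance so that a
replacement at one scale does not undo the progress made at another.

\begin{proposition}\label{fine}
If the automaton is $L$-Lipschitz, with $1<L\le2$ and $\theta\sigma>1/8$, then
it has summed gain $1000\,\sigma(392\,\theta\sigma)^n$.
\end{proposition}

\begin{proof}
Put $T=\lfloor1/\theta\rfloor$ and $\delta_j=2^jT/12$. Then
$1/(2\theta)\le T\le8\sigma$ and $L\le1+1/T$, so $L^T\le3$. Partition each
$H_j$ into cells of diameter at most $\delta_j$, using no more than
\[
 (1+192\sigma/T)^n\le N:=(392\,\theta\sigma)^n
\]
of them.

\smallskip\noindent\emph{Ranks.}
Let $\rho_j(p)$ be the largest number of times at which a $2^j$-trace from $p$
has norm greater than $2\sigma2^j$. This number is finite. Indeed, by
Lemma~\ref{cycles} the states counted are more than $2^j$ apart and have norm
at most $\sigma\max\{|p|,2^j\}$. The same lemma gives $\rho_j(p)=0$ when
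$|p|\le2^j$. So $P_j(p)=(\rho_i(p))_{i\ge j}$ is a finitely supported sequence
of nonnegative integers. Compare two such sequences at the highest index at
which they differ. This is a well-order, and the definitions give two facts.
\begin{itemize}
\item[(P1)] If $P_i(p')<P_i(p)$ for some $i$, then $P_j(p')\le P_j(p)$ for all
$j\in\Z$.
\item[(P2)] If $|p'-G(p)|\le2^i$, then $P_j(p')\le P_j(p)$ for all $j\ge i$. If
also $p\in H_i$, then $P_i(p')<P_i(p)$.
\end{itemize}
In each cell of $H_j$ fix a \emph{representative} at which $P_j$ is least.

\smallskip\noindent\emph{The strategy.}
The strategy works in phases. It remembers a guide $p$ and a number $D\ge0$,
initially $p=0$ and $D=|q_0|$. Let $q$ be the state at the start of a phase.

If $p=0$ and $D=0$, the phase is \emph{idle}. Apply $S(0)$ once, keep $p=0$,
and let $D$ be the norm of the new state.

Otherwise the \emph{level} of the phase is the least $j$ such that
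$|p|\le4\sigma2^j$ and $D\le\delta_j$. If $p\in H_j$, call the phase
\emph{regular} and let $p_0$ be the representative of the cell of $p$. If not,
call it \emph{irregular} and let $p_0=p$. By the minimality of $j$,
\begin{equation}\label{irr}
 \delta_j<2D\qquad\text{at the start of an irregular phase.}
\end{equation}
Now count time from the start of the phase, and use the inputs of the pursuit
of $z_0=q$ by $p_0$ at speed $2^j$. Stop at the first $t\ge1$ for which $t=T$
or $|p_t|>4\sigma2^j$. Then set $p=p_t$ and $D=|q_t-z_t|$.

\smallskip\noindent\emph{The guide stays close.}
We show by induction that idle phases start with $q=0$, and that phases of
level $j$ start with $|q-p|\le3\delta_j$. The claim holds whenever $|q-p|=D$,
and this is so initially and after an idle phase. In a phase of level $j$ the
claim gives $\Delta_0\le4\delta_j=2^jT/3$. Since $L^{-i}\ge1/3$ for $i\le T$,
\eqref{gap} yields
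\begin{equation}\label{close}
 \Delta_t\le4\delta_j\,e^{t/T}(1-t/T)\le4\delta_j\qquad(0\le t\le T).
\end{equation}
If the phase lasts $T$ steps, then $\Delta_T=0$, and the next phase starts with
$|q-p|=D$. If it stops earlier, the next phase has some level $j'>j$, and it
starts with $|q-p|\le D+4\delta_j\le3\delta_{j'}$. This proves the claim.

\smallskip\noindent\emph{Counting phases.}
Give a phase of level $j$ the \emph{weight} $\delta_j$. By \eqref{drift}, the
values of $D$ at the starts of all phases sum to at most $3W$. By \eqref{irr},
the irregular phases have total weight at most $6W$.

Fix $j$, and cut the sequence of phases into pieces by deleting the irregular
phases of level greater than $j$. Within a piece, $P_j(p)$ does not increase
from the start of one phase to the start of the next. This is clear for idle
phases, and follows from (P2) for irregular phases of level at most $j$. A
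regular phase of any level $i$ ends, by (P2), with $P_i(p)$ strictly below the
minimum of $P_i$ on the cell in which it began. So it does not increase $P_j(p)$,
by (P1).

Taking $i=j$ in the last observation shows that, within a piece, each cell of
$H_j$ is used by at most one regular phase. The first piece has no regular
phase of level $j$, because $P_j(0)$ is the zero sequence while $\rho_j>0$ on
$H_j$. Thus there are at most $N$ regular phases of level $j$ for each
irregular phase of higher level. Since $\sum_{j<i}\delta_j=\delta_i$, the
regular phases have total weight at most $6NW$.

\smallskip\noindent\emph{The sum.}
Idle phases contribute nothing to $\sum_t|q_t|$. Consider a phase of level $j$
in which the norms of the disturbances sum to $W'$. It chooses inputs at no
more than $T$ states. By \eqref{drift} and \eqref{close}, their norms sum to at
most
\[
 T(4\sigma2^j+4\delta_j+3W')\le80\sigma\delta_j+24\sigma W'.
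\]
Altogether $\sum_t|q_t|\le480\sigma(N+1)W+24\sigma W\le1000\sigma NW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
If $L>2$, then $\theta=1$, and we use Proposition~\ref{rough} and
Lemma~\ref{storage}. If $L\le2$ and $\theta\sigma\le1/8$, we use
Theorem~\ref{threshold}(i). In the remaining case we use
Proposition~\ref{fine} and Lemma~\ref{storage}.
\end{proof}

\smallskip
\noindent\textbf{Comparison with existing work.}
Section~3 of \cite{MRT} relates Lyapunov certificates to the robustness notions
of Bloem et al.\ \cite{Bl} and Tarraf et al.\ \cite{Ta}, which compare
accumulated system error with accumulated environment error. In our setting
that comparison is \eqref{summed}. Each of our upper bounds was proved by
bounding the summed gain $\beta$, and $\Lambda(A)\le2\beta$ by
Lemma~\ref{storage}. Theorems~\ref{threshold} and~\ref{main} therefore also
describe the best summed gain, after all bounds are divided by two. So the loss
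we have found is shared by every method that proceeds through an estimate of
the form \eqref{summed}.

\section{Discussion}

We have measured the gap between true and certified robustness for Lipschitz
control systems with additive disturbances and a point target. When
$(L-1)\sigma\le1/8$, a Lipschitz Lyapunov function for the nominal system
certifies a gain within a constant factor of $\sigma$. From the threshold
$(L-1)(\sigma-2)=1$ onwards, in the maximum norm, no choice of function or rate
avoids a loss that is exponential in the dimension. The upper bounds give a
certificate for the automaton, and the strategy that it induces may differ from
the given one.

Two questions remain. The first is whether the Euclidean norm admits
dimension-free certificates at the threshold itself. The second concerns more
general targets. Both our counting of cells and our closing of cycles use the
fact that the target is a single point, and we do not know the right analogue
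of Theorem~\ref{main}(ii) for general B\"uchi or parity objectives.

\end{document}
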